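# A short proof that bidirectional recurrent neural networks approximate the optimal smoother

Claude

*Autonomous unpublished manuscript*

**Keywords:** State-space model; Bidirectional recurrent neural networks; Bayesian smoothing; Delay line

## Abstract

We give a short proof of the theorem of Tao, Kang, Chen and Yau that bidirectional recurrent neural networks (BRNNs) uniformly approximate the optimal smoother of a nonlinear state-space model, on a finite horizon and for bounded observations. The two recursions serve only as delay lines. Their contents determine the current time and the whole observation sequence, and by Bayes' formula the smoother is a continuous function of these data. The only accumulated error comes from iterating one scalar function that is close to the identity. The argument keeps the original architecture and activation functions. It also covers integrable test functions and gives a hidden-state dimension that does not depend on the accuracy.

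## 1. Introduction

Recurrent neural networks (RNNs) read a sequence in one direction, and BRNNs (Schuster & Paliwal, 1997) read it in both. They are therefore natural candidates for filtering and smoothing, respectively, in the state-space model (SSM)

$$
x_t=f(x_{t-1})+w_t,\qquad y_t=h(x_t)+v_t,\qquad t=1,\dots,T. \tag{1}
$$

Here $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$, and $f,h$ are Borel maps. The initial state $x_0$ and the noises $w_t\sim\mathcal N(0,Q)$, $v_t\sim\mathcal N(0,R)$ are mutually independent, and $R$ is positive definite.

The main result of Tao et al. (2026, Theorem 4.4) states that, for bounded $\varphi$ and bounded observations, a BRNN can approximate $\mathbb E[\varphi(x_t)\mid y_{1:T}]$ at all times $t$ to any accuracy. Their proof makes the network imitate the forward and backward Bayesian recursions. It reduces both recursions to finite dimension and estimates the errors of this reduction. It then simulates the reduced system in the manner of Schäfer and Zimmermann (2006).

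An older approach lets the recurrence store the observations and leaves the estimation to a feedforward neural network (FNN). For filtering it goes back to Lo (1994). Bishop and Bonilla (2023, Theorem 1), whose construction is the closest to ours, use a ReLU delay line with a time counter to approximate the filter in mean square. Orvieto et al. (2024) apply the same principle to linear recurrences, and BLUR (2025) treats bidirectional linear recurrences. Song et al. (2023) prove universality of deep narrow BRNNs under a differentiability condition on the activation. These results do not cover the architecture and activation class of Tao et al.

We follow the storage approach, and the other ingredients are also familiar. Continuity of a posterior in the data follows from dominated convergence (Latz, 2020). Neurons that approximate the identity can serve as memory (Kidger & Lyons, 2020). Extending the inverse of an injective encoder is a standard step in observer design (see Andrieu et al., 2026). Our contribution lies in how they are combined:

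- We prove the smoothing theorem without Bayesian recursions, a time counter, or a simulation theorem for dynamical systems. The empty slots of the delay line indicate the time, and both encoders are built from a single network of one variable.
- The same proof gives hidden dimension $mT$ in each direction and zero initial states. It requires only integrability of $\varphi(x_t)$, and it assumes no lower bound on the normalizing constant.

Section 2 fixes the definitions and Section 3 describes the encoders. Section 4 states the results, Section 5 compares the proofs, and Section 6 concludes. The main theorem is proved in Appendices A.1 and A.2.

**Notations:** We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $[a;b]$ for concatenation. For $L>0$, put $\mathcal B_L=\{a\in\mathbb R^m:|a|\le L\}$. A deterministic input sequence is written $\alpha=(\alpha_1,\dots,\alpha_T)$, and $\mathcal B_L^T$ is the set of such sequences with all terms in $\mathcal B_L$. Scalar functions act on vectors coordinatewise, and $\psi^j$ is the $j$-th iterate of $\psi$.

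## 2. Preliminaries

### 2.1. Filtering and smoothing

Given the states, the density of $y_{1:t}$ at $\alpha_{1:t}$ is a constant multiple of

$$
q_t(\alpha)=\exp\Big(-\frac12\sum_{k=1}^{t}\big|R^{-1/2}(\alpha_k-h(x_k))\big|^2\Big)\in(0,1].
$$

Bayes' formula therefore gives the smoother as

$$
\mathbb E[\varphi(x_t)\mid y_{1:T}=\alpha]=\frac{\mathbb E[\varphi(x_t)\,q_T(\alpha)]}{\mathbb E[q_T(\alpha)]}, \tag{2}
$$

where the expectations on the right are over the states. As in Tao et al., conditional expectations always mean the version given by Bayes' formula, which is defined for every $\alpha$. Replacing $q_T$ by $q_t$ gives the filter $\mathbb E[\varphi(x_t)\mid y_{1:t}=\alpha_{1:t}]$.

### 2.2. Neural networks

Throughout, $\sigma:\mathbb R\to\mathbb R$ is locally bounded, piecewise continuous, and not almost everywhere equal to a polynomial.

**Definition 2.1 (FNN).** The class $\Sigma^{p,r}(\sigma)$ consists of the maps $u\mapsto V\sigma(Wu+b)$ from $\mathbb R^p$ to $\mathbb R^r$, with any finite number of neurons.

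**Definition 2.2 (BRNN).** A network in $\mathrm{BRNN}^{m,d,r}(\sigma)$ is given by encoders $\mathbf{FE},\mathbf{BE}\in\Sigma^{d+m,d}(\sigma)$ and a decoder $\mathbf{SD}\in\Sigma^{2d,r}(\sigma)$. On input $\alpha$ it computes

$$
\begin{aligned}
\overrightarrow s_t&=\mathbf{FE}(\overrightarrow s_{t-1},\alpha_t),&\overleftarrow s_t&=\mathbf{BE}(\overleftarrow s_{t+1},\alpha_t),\\
s_t&=[\overrightarrow s_t;\overleftarrow s_t],&\beta_t&=\mathbf{SD}(s_t),
\end{aligned} \tag{3}
$$

starting from $\overrightarrow s_0=\overleftarrow s_{T+1}=0$.

This is Definition 2.3 of Tao et al., with the added requirement that the initial states vanish.

## 3. Delay-line encoders

Regard a vector in $\mathbb R^{mT}$ as $T$ blocks of length $m$, and let $P$ delete the last block. Fix $e\in\mathbb R^m$ with $|e|=L+1$. For a function $\psi:\mathbb R\to\mathbb R$, use the same encoder in both directions:

$$
\mathbf{FE}(s,a)=\mathbf{BE}(s,a)=\psi\big([a+e;\,Ps]\big). \tag{4}
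$$

This is an affine map followed by $\psi$ in each coordinate, so it is an FNN whenever $\psi\in\Sigma^{1,1}(\sigma)$. The translation by $e$ prevents a stored input from being mistaken for an empty slot.

Put $z_j=\alpha_j+e$ for $1\le j\le T$, and $z_j=0$ for all other integers $j$. If $\psi$ is the identity, then $s_t$ equals

$$
D(t,\alpha):=[\,z_t;z_{t-1};\dots;z_{t-T+1};\ \ z_t;z_{t+1};\dots;z_{t+T-1}\,]. \tag{5}
$$

For general $\psi$, the entries move through the same slots and $\psi$ acts on them once per step. Thus, for $1\le k\le T$, the $k$-th blocks of $\overrightarrow s_t$ and $\overleftarrow s_t$ are respectively

$$
\psi^{\min(k,\,t)}(z_{t-k+1})\qquad\text{and}\qquad\psi^{\min(k,\,T+1-t)}(z_{t+k-1}). \tag{6}
$$

## 4. BRNN approximation and error analysis

### 4.1. Approximation of sequence maps

The only fact about neural networks that we quote is the classical feedforward theorem, which is also the starting point of Tao et al. Our proofs use no other property of $\sigma$.

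**Theorem 4.1** (Leshno et al., 1993; see also Pinkus, 1999, Section 3)**.** *For every continuous $g:\mathbb R^p\to\mathbb R^r$, compact $C\subset\mathbb R^p$ and $\eta>0$, some $N\in\Sigma^{p,r}(\sigma)$ satisfies $|N-g|\le\eta$ on $C$.*[^1]

**Theorem 4.2 (Sequence maps).** *Let $F_1,\dots,F_T:\mathcal B_L^T\to\mathbb R^r$ be continuous and let $\varepsilon>0$. Then some network in $\mathrm{BRNN}^{m,mT,r}(\sigma)$ satisfies*

$$
|\beta_t-F_t(\alpha)|<\varepsilon\qquad\text{for all }\alpha\in\mathcal B_L^T,\ 1\le t\le T.
$$

See Appendix A.1 for the proof.

**Remark 4.1.** Suppose the three maps in (3) are replaced by arbitrary continuous maps, with any fixed initial states. The outputs are then continuous in $\alpha$, being finite compositions of continuous maps. Hence Theorem 4.2 also yields the approximation of bidirectional dynamical systems in Tao et al. (2026, Theorem 4.2 and Remark 4.1). Our network has hidden dimension $mT$, whereas their construction for Theorem 4.2 retains that of the given system.

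### 4.2. Approximation of the smoother

**Theorem 4.3 (Main theorem).** *In model (1), let $\varphi:\mathbb R^n\to\mathbb R^r$ be Borel, with $\mathbb E|\varphi(x_t)|<\infty$ for $1\le t\le T$. For all $L,\varepsilon>0$, some network in $\mathrm{BRNN}^{m,mT,r}(\sigma)$ satisfies*

$$
\big|\beta_t-\mathbb E[\varphi(x_t)\mid y_{1:T}=\alpha]\big|<\varepsilon\qquad\text{for all }\alpha\in\mathcal B_L^T,\ 1\le t\le T.
$$

See Appendix A.2 for the proof. Theorem 4.4 of Tao et al. follows by taking $r=1$ and a bounded Borel representative of $\varphi\in L^\infty$. Their Assumption 4.1 is the restriction $\alpha\in\mathcal B_L^T$. Their Assumption 4.2, which reads $\mathbb E[q_T(\alpha)]\ge c>0$, holds automatically, because Appendix A.2 shows that the left side is positive and continuous on a compact set.

**Remark 4.2 (Filtering).** The first half of (5) depends only on $(t,\alpha_{1:t})$ and determines this pair. The filter is a continuous function of the same pair. Our proof therefore applies to the forward half alone, on the compact disjoint union of the sets $\{t\}\times\mathcal B_L^t$. So the forward encoder with an FNN decoder uniformly approximates the filter, as asserted in Remark 4.3 of Tao et al.

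### 4.3. An explicit error bound

The next statement is not needed for the main theorem. It bounds the error of the BRNN by the errors of the two FNNs from which it is built.

**Proposition 4.1.** *Let $r=1$, $|\varphi|\le M$, and $\mathbb E[q_T(\alpha)]\ge c>0$ on $\mathcal B_L^T$. Put*

$$
\kappa=\lambda_{\min}(R)^{-1/2},\qquad \Lambda=2M\max\{1,\kappa/c\}.
$$

*For the smoother (2), the function $G$ in Appendix A.1 can be chosen $\Lambda$-Lipschitz. The network constructed there, with encoder tolerance $\delta\le 1/T$ and decoder tolerance $\eta$, then has error at most*

$$
\eta+\Lambda\sqrt{2m}\,T^{3/2}\delta .
$$

See Appendix A.3 for the proof.

## 5. Comparison with earlier proofs

Table 1 shows what replaces each part of the original argument. Statement numbers in the middle column are those of Tao et al.

**Table 1.** The two proofs of the smoothing theorem.

| Task | Tao et al. (2026) | Present proof |
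|---|---|---|
| Find a finite-dimensional state | $n$-width expansion of the likelihood; two function spaces and their coordinate recursions | Store the inputs |
| Relate the state to the smoother | Forward, backward and normalization estimates (Lemmas 4.1, 4.2, Theorem 4.3) | Exact identity (7), from continuity of (2) |
| Realize the recursions by networks | Two multivariate approximations, iterated moduli of continuity, state augmentation (Theorem 4.2, Remark 4.1) | One scalar approximation and inequality (8) |
| Resulting hidden dimension | Depends on the model and on $\varepsilon$ | $mT$ |

One could also adapt the construction of Bishop and Bonilla to smoothing. That route adds a counter to the delay lines and interpolates between the $T$ targets along the counter. Since their exact storage relies on ReLU, it then uses a simulation theorem to reach general $\sigma$. Here the translation by $e$ makes the counter unnecessary, and one extension handles all times at once. The ideal update then only copies coordinates, so the simulation step reduces to inequality (8).

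## 6. Conclusion

On a finite horizon, BRNNs approximate the optimal smoother because they can store their input and the smoother depends continuously on it. The Markov structure of (1) plays no role. Like the original theorem, the result does not bound the number of neurons and is not uniform in $T$. A hidden dimension independent of $T$ would require a different argument, for instance one based on forgetting properties of the model.

## Appendix. Proofs of main results

### A.1. Proof of Theorem 4.2

**Step 1.** For $1\le j\le T$ we have $1\le|z_j|\le 2L+1$. The first half of $D(t,\alpha)$ thus has exactly $t$ nonzero blocks, so $D(t,\alpha)$ determines $t$. It then determines $\alpha$, since each of $z_1,\dots,z_T$ occupies a known slot.

Hence $D$ is a continuous injection on the compact space $\{1,\dots,T\}\times\mathcal B_L^T$, and so it has a closed image and a continuous inverse. By Tietze's theorem, a continuous map from a closed subset of Euclidean space to $\mathbb R^r$ extends continuously to the whole space. This gives a continuous $G:\mathbb R^{2mT}\to\mathbb R^r$ with

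$$
G(D(t,\alpha))=F_t(\alpha)\qquad\text{for all }t,\alpha. \tag{7}
$$

**Step 2.** Let $J=[-2L-2,\,2L+2]$ and $0<\delta\le1/T$. By Theorem 4.1, choose $\psi\in\Sigma^{1,1}(\sigma)$ within $\delta$ of the identity on $J$, and use the encoders (4). For $|u|\le 2L+1$, induction gives

$$
|\psi^j(u)-u|\le j\delta,\qquad 0\le j\le T. \tag{8}
$$

Indeed, the bound for $j$ places $\psi^j(u)$ in $J$, so the next application of $\psi$ moves it by at most $\delta$. Comparing (5) with (6), we see that $s_t$ and $D(t,\alpha)$ both lie in the cube $J^{2mT}$, and that $|s_t-D(t,\alpha)|_\infty\le T\delta$.

**Step 3.** By Theorem 4.1, choose $\mathbf{SD}$ within $\eta$ of $G$ on this cube. By (7),

$$
|\beta_t-F_t(\alpha)|\le\eta+|G(s_t)-G(D(t,\alpha))|. \tag{9}
$$

Take $\eta=\varepsilon/2$. The function $G$ does not depend on $\delta$ and is uniformly continuous on the cube. For small $\delta$, the last term is therefore below $\varepsilon/2$ for all $t$ and $\alpha$. ∎

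### A.2. Proof of Theorem 4.3

For every state path, $q_T(\alpha)$ is continuous in $\alpha$ and lies in $(0,1]$. By dominated convergence, with dominating variables $|\varphi(x_t)|$ and $1$, the numerator and denominator of (2) are continuous in $\alpha$. The denominator is positive. Thus (2) defines continuous functions $F_t(\alpha)$, and Theorem 4.2 applies. ∎

### A.3. Proof of Proposition 4.1

Let $F_t$ be given by (2). The map $u\mapsto \exp(-|u|^2/2)$ is $1$-Lipschitz, so $|q_T(\alpha)-q_T(\alpha')|\le\kappa|\alpha-\alpha'|$. Therefore

$$
|F_t(\alpha)-F_t(\alpha')|
=\frac{\big|\mathbb E\big[(\varphi(x_t)-F_t(\alpha'))\,(q_T(\alpha)-q_T(\alpha'))\big]\big|}{\mathbb E[q_T(\alpha)]}
\le\frac{2M\kappa}{c}\,|\alpha-\alpha'|.
$$

Also $|\alpha-\alpha'|\le|D(t,\alpha)-D(t,\alpha')|$, since every input appears in (5). For $t\ne t'$, some block vanishes in exactly one of $D(t,\alpha)$ and $D(t',\alpha')$. These points are then at distance at least $1$, while $|F_t(\alpha)-F_{t'}(\alpha')|\le2M$.

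So the values prescribed in (7) are $\Lambda$-Lipschitz on the image of $D$. McShane's formula

$$
G(s)=\min_{t,\alpha}\big\{F_t(\alpha)+\Lambda|s-D(t,\alpha)|\big\}
$$

extends them with the same constant. The bound follows from (9) and $|s_t-D(t,\alpha)|\le\sqrt{2mT}\,T\delta$. ∎

[^1]: This is the uniform form used by Tao et al. Leshno et al. use the essential supremum, which makes no difference for continuous $\sigma$. In general, take $N(u)=V\sigma(Wu+b)$ within $\eta/3$ of $g$ almost everywhere near $C$, and a short vector $v$ orthogonal to no nonzero row of $W$. The average $\int_0^1N(u+\tau v)\,d\tau$ is continuous in $u$ and within $2\eta/3$ of $g$ almost everywhere near $C$, hence everywhere on $C$. Its Riemann sums are FNNs, and they converge uniformly on $C$ because $\sigma$ is locally Riemann integrable.
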